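# THE EXACT SMOOTHNESS THRESHOLD FOR THE TANGENT CRITERION OF LOCAL RESTRICTIVE METRIC REGULARITY

Claude

*Autonomous unpublished manuscript*

Mordukhovich and Wang proved that a strictly differentiable mapping between Banach spaces is metrically regular onto its image if the paratingent cone to the image equals the range of the derivative and this range has finite codimension. We determine how much smoothness can replace the codimension assumption in the localized form of this criterion. For a logarithmically convex weight $M=(M_k)$, the localized criterion holds for all mappings of the Denjoy-Carleman class $C^M$ between all Banach spaces if and only if $\sum 1/(n\rho_n)=\infty$, where $\rho_n=\max_{1\le k\le n}(M_k/k!)^{1/k}$. This covers real analytic mappings and requires no complemented subspaces. The condition is strictly stronger than quasianalyticity: in some quasianalytic classes the criterion fails in separable Hilbert spaces. In Hilbert spaces we also decide its validity for each prescribed derivative. Without localization, the criterion fails even for analytic curves.

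2020 Mathematics Subject Classification: 49J53, 58C20, 26E10, 47A56.

**1. Introduction and preliminaries.** The subject of this paper is the Lyusternik-Graves theorem for mappings with nonsurjective derivatives. Following Mordukhovich and Wang [10], a mapping $f:X\to Y$ between Banach spaces is called *restrictively metrically regular* (RMR) around $\bar x$ if, for some $\mu>0$,

$$\operatorname{dist}(x;f^{-1}(y))\le\mu\|f(x)-y\| \tag{1.1}$$

for all $x$ near $\bar x$ and all $y\in f(X)$ near $f(\bar x)$. This property takes the place of surjectivity in the exact first-order calculus of [10], so one would like to recognize it from data at the reference point.

The test proposed in [10] uses the tangent (paratingent) cone

$$T(\bar y;\Omega):=\{w\mid \exists\, w_i\to w,\ s_i\downarrow0,\ y_i\to\bar y\ \text{ with } y_i\in\Omega,\ y_i+s_iw_i\in\Omega\}.$$

By [10, Theorem 2.10], if $f$ is strictly differentiable at $\bar x$ and RMR around $\bar x$, then

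$$T(f(\bar x);f(X))=\nabla f(\bar x)(X). \tag{1.2}$$

The same theorem gives the converse for strictly differentiable $f$ when $\nabla f(\bar x)(X)$ has *finite codimension*. Its proof extracts a convergent sequence of unit vectors from a complement of the range.

We ask how far the codimension assumption can be relaxed. In infinite codimension one must first replace $f(X)$ by the image of a neighborhood of $\bar x$, since distant parts of the domain can destroy (1.1) without affecting (1.2). After this localization, the answer depends on the smoothness of $f$.

Suppose that $\|\nabla^kf\|\le C^kM_k$ near $\bar x$, where $M$ is logarithmically convex, and consider the conditions

$$\sum_{n=1}^\infty\frac{M_{n-1}}{M_n}=\infty, \tag{Q}$$

$$\sum_{n=1}^\infty\frac1{n\rho_n}=\infty,\qquad \rho_n:=\max_{1\le k\le n}\Big(\frac{M_k}{k!}\Big)^{1/k}. \tag{R}$$

The first is the classical condition of quasianalyticity, and the second is strictly stronger. We prove that (Q) is necessary and sufficient for the localized criterion to hold for all such mappings with $\nabla f(\bar x)$ of finite rank. Without a rank restriction, the necessary and sufficient condition is (R). In particular, the localized criterion holds for real analytic mappings between arbitrary Banach spaces. It fails in Hilbert spaces for every Gevrey class of order greater than one, and also for some quasianalytic classes.

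We know of no earlier result of this kind for (1.2), but several ingredients have classical antecedents. The rank theorem with complemented kernel and range can be found in [1]. For analytic operator functions, the passage from extendable Jordan chains to uniformly closed ranges belongs to the perturbation theory of Kato [9] and of Bart, Kaashoek, and Lay [4]; see also [11]. In that setting formal solutions can be summed. In a nonanalytic quasianalytic class, a formal series with the right bounds need not be the Taylor series of any function of the class [14]. We therefore use interpolation, together with a propagation of smallness in the spirit of Bang [2].

The role of the monotonicity of $(M_k/k!)^{1/k}$ in closedness under division was found by Rudin [13]; see also [12]. Our main counterexample combines Ingham's construction [7] with the idea of realizing a function as a transfer function [3].

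Section 2 treats localization and the smoothness classes. Section 3 proves a unique continuation theorem for operator functions of formally constant rank. In Section 4, we use it to characterize the local RMR property. Section 5 contains the counterexamples and the resulting classification.

All spaces are real Banach spaces, $\mathbb B$ is the closed unit ball, and $\mathcal B(X,Y)$ is the space of bounded linear operators. We write $\log^+:=\max\{\log,0\}$. A diagonal argument shows that $T(\bar y;\Omega)$ is closed. If $f$ is differentiable at $\bar x$, then $T(f(\bar x);f(U))$ contains $\nabla f(\bar x)(X)$ for every neighborhood $U$ of $\bar x$.

**2. Localization and smoothness classes.** The following version of RMR is discussed in [10] after Definition 2.1.

**DEFINITION 2.1.** A mapping $f:X\to Y$ is *locally RMR* around $\bar x$ if there are a neighborhood $U$ of $\bar x$ and $\mu>0$ such that

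$$\operatorname{dist}(x;f^{-1}(y)\cap U)\le\mu\|f(x)-y\|$$

for all $x$ near $\bar x$ and all $y\in f(U)$ near $f(\bar x)$. A mapping differentiable at $\bar x$ satisfies the *tangent condition* at $\bar x$ if

$$T(f(\bar x);f(U))=\nabla f(\bar x)(X)\quad\text{for some neighborhood } U \text{ of } \bar x. \tag{2.1}$$

The choice $U=X$ is allowed in both definitions. Thus a mapping that is not locally RMR is not RMR either.

**PROPOSITION 2.2.** *Let $f$ be strictly differentiable at $\bar x$. If $f$ is locally RMR around $\bar x$, then (2.1) holds. The converse is true if $\nabla f(\bar x)$ is injective or its range has finite codimension.*

**PROOF.** We may assume that $Y\ne\{0\}$. Redefine $f$ outside $U$ to be a constant different from $f(\bar x)$. Applying [10, Theorem 2.10] to the new mapping gives all the assertions except the injective case. In that case (2.1) makes the range closed, so $\nabla f(\bar x)$ is bounded below. Hence $\|f(x)-f(x')\|\ge c\|x-x'\|$ on a small ball for some $c>0$, and $f$ is locally RMR. $\square$

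The next example shows that localization is needed in infinite codimension.

**EXAMPLE 2.3.** The solenoidal curve $f(t):=(2^{-n}e^{it/2^n})_{n\ge1}$, with values in complex $\ell^2$ regarded as a real space, has all its derivatives bounded by $1$. It satisfies (1.2) at $0$ but is not RMR around $0$.

**PROOF.** The curve is injective and $f(2^{N+1}\pi)\to f(0)$, so (1.1) fails. Let $P_N$ be the projection onto the first $N$ coordinates. Then $P_Nf(\mathbb R)$ is a smoothly embedded circle. Hence every $w\in T(f(0);f(\mathbb R))$ satisfies $P_Nw=\lambda_NP_Nf'(0)$ with $\lambda_N\in\mathbb R$. The first coordinate shows that $\lambda_N$ does not depend on $N$, so $w\in\mathbb Rf'(0)$. $\square$

A *weight* is a positive sequence $M=(M_k)_{k\ge0}$ with $M_0=1$ whose quotients $q_k:=M_k/M_{k-1}$ satisfy $1\le q_1\le q_2\le\cdots$. A mapping $f$ is *of class $C^M$ around $\bar x$* if it is $C^\infty$ on a neighborhood of $\bar x$ and, for some $C$,

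$$\|\nabla^kf(x)\|\le C^kM_k\quad\text{for all } k\ge1 \tag{2.2}$$

on that neighborhood. It is *of class $C^M$* if this holds around every point. The weight $M_k=k!$ gives the real analytic mappings.

We use the following form of the Denjoy-Carleman theorem [6, Theorems 1.3.5 and 1.3.8].

- Condition (Q) is equivalent to $\sum M_n^{-1/n}=\infty$.
- If (Q) holds, a smooth function $\varphi$ on an interval with $|\varphi^{(k)}|\le C^{k+1}M_k$ for all $k\ge0$ vanishes identically whenever its Taylor series at one point is zero.
- If (Q) fails, there is a nonzero, nonnegative, compactly supported smooth function on $\mathbb R$ with such bounds.

Since $M_n^{1/n}\le n\rho_n$, condition (R) implies (Q). The two are equivalent when $(M_k/k!)^{1/k}$ is nondecreasing, because then $n\rho_n\le eM_n^{1/n}$.

We need a description of (R) in terms of frequencies. For $\xi\ge1$ and integers $m\ge1$, put

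$$\omega(\xi):=\sup_{k\ge0}\log\frac{\xi^k}{M_k}=\sum_{k\ge1}\log^+\frac{\xi}{q_k}\in[0,\infty],\qquad w_m:=\inf_{1\le\xi\le m}\frac{1+\omega(\xi)}{\xi}. \tag{2.3}$$

The sequence $(w_m)$ is positive and nonincreasing, and $w_1=1$.

**LEMMA 2.4.** *Condition (R) holds if and only if $\sum w_m/m=\infty$. Each of (Q) and (R) passes from $M$ to the shifted weight $\widetilde M_k:=M_{k+1}/M_1$.*

**PROOF.** We first show that

$$\frac1{e\rho_m}\le w_m\le\frac e{\rho_{\lfloor\sqrt m\rfloor}}+\frac{1+\sqrt m\log m}{m}. \tag{2.4}$$

Given $1\le\xi\le m$, let $k:=\lfloor\xi/(e\rho_m)\rfloor\le m$. Then $M_k\le k!\rho_m^k\le(\xi/e)^k$. Hence $1+\omega(\xi)\ge1+k\ge\xi/(e\rho_m)$, which gives the lower bound.

For the upper bound, put $n:=\lfloor\sqrt m\rfloor$ and choose $k\le n$ attaining the maximum in the definition of $\rho_n$. Then $\lambda:=M_k^{1/k}\ge k\rho_n/e$. If $q_k\le m$, we have

$$1+\omega(q_k)=1+k\log(q_k/\lambda)\le kq_k/\lambda,$$

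so $w_m\le k/\lambda\le e/\rho_n$. If $q_k>m$, then $\omega(m)\le k\log m\le\sqrt m\log m$. This proves (2.4). The sum of $1/m$ over all $m$ with $\lfloor\sqrt m\rfloor=n$ is at most $3/n$, and the stated equivalence follows.

The quotients of $\widetilde M$ are $q_2,q_3,\dots$, so (Q) passes to $\widetilde M$. If $\widetilde\omega$ corresponds to $\widetilde M$, then

$$\omega(\xi)=\widetilde\omega(\xi)+\log^+(\xi/q_1)\le2\widetilde\omega(\xi)+\log(q_2/q_1).$$

Thus $w_m\le C\widetilde w_m$ for a constant $C$, and (R) passes to $\widetilde M$ as well. $\square$

**EXAMPLE 2.5.** There is a weight with $k\le q_k\le k^4$ for $k\ge2$ that satisfies (Q) but not (R). Its class contains the analytic mappings and is closed under differentiation.

**PROOF.** Let $n_0:=2$ and $n_{j+1}:=n_j^4$, and let $q_k$ be the least $n_j$ with $n_j\ge k$. The bounds on $q_k$ are clear, and they imply the last assertion. Moreover,

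$$\sum_k1/q_k\ge\sum_j(1-n_j/n_{j+1})=\infty.$$

For $k=2n_j$ we have $M_k\ge n_{j+1}^{n_j}=n_j^{2k}$, so $(M_k/k!)^{1/k}\ge n_j/2$. If $2n_j\le n<2n_{j+1}$, it follows that $\rho_n\ge n_j/2\ge\frac12(n/2)^{1/4}$. Hence (R) fails. $\square$

**3. Operator functions of formally constant rank.** In this section, $L:[0,\tau]\to\mathcal B(X,Y)$ is a $C^\infty$ function, $L_k:=L^{(k)}(0)/k!$, and $A:=L(0)$.

**DEFINITION 3.1.** The function $L$ has *formally constant rank* if, whenever $k\ge1$ and $v_0,\dots,v_{k-1}\in X$ satisfy

$$\sum_{j=0}^iL_{i-j}v_j=0,\qquad i=0,\dots,k-1, \tag{3.1}$$

the vector $\sum_{j<k}L_{k-j}v_j$ belongs to $A(X)$.

In other words, every finite Jordan chain can be prolonged. For the rest of the section we assume that

$$\text{every } y\in A(X) \text{ equals } Ax \text{ for some } x \text{ with } \|x\|\le\|y\|,\qquad \sup_{0\le t\le\tau}\|L(t)-A\|\le2^{-8}. \tag{3.2}$$

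When $A(X)$ is closed, this is achieved by multiplying $L$ by a constant and decreasing $\tau$. Define the *defect*

$$d(t):=\sup_{\|x\|\le1}\ \inf\big\{\|L(t)z\|\ \big|\ \|z-x\|\le32\|L(t)x\|\big\}.$$

By homogeneity, if $d(t)<\eta$, then for every $x\in X$ there is $z$ with

$$\|z-x\|\le32\|L(t)x\|,\qquad\|L(t)z\|\le\eta\|x\|. \tag{3.3}$$

The defect serves as a substitute for the norm of a Schur complement, which is unavailable without projections. It can be estimated by testing on $\ker A$.

**LEMMA 3.2.** *Fix $t\in[0,\tau]$ and $\eta\ge0$. Suppose that for every $v\in\ker A$ there is $z$ with $\|z-v\|\le\|v\|/4$ and $\|L(t)z\|\le\eta\|v\|$. Then $d(t)\le3\eta$.*

**PROOF.** Write $S:=L(t)$ and let $\|x\|\le1$. If $\|Sx\|\le3\eta$, the choice $z=x$ suffices in the definition of $d(t)$. Assume that $\|Sx\|>3\eta$, and put $x_0:=x$.

As long as $\|x_j\|>16\|Sx_j\|$, we define $x_{j+1}$ as follows. By (3.2), $\|Ax_j\|\le\|x_j\|/8$, so there is $v\in\ker A$ with $\|x_j-v\|\le\|x_j\|/8$. Take $z_j$ corresponding to $v$ in the hypothesis, and let $x_{j+1}:=x_j-z_j$. Then

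$$\|x_{j+1}\|\le\Big(\frac18+\frac9{32}\Big)\|x_j\|\le\frac12\|x_j\|,\qquad\|Sz_j\|\le\frac98\eta\|x_j\|.$$

Consequently $\|S(x-x_j)\|\le3\eta$ at every stage. The process must stop, since otherwise $x_j\to0$ and $\|Sx\|\le3\eta$. At the last index, $z:=x-x_j$ satisfies $\|Sz\|\le3\eta$ and

$$\|z-x\|\le16\|Sx_j\|\le16(\|Sx\|+3\eta)\le32\|Sx\|.\qquad\square$$

**LEMMA 3.3.** *If $L$ has formally constant rank, then $d(t)=O(t^n)$ as $t\downarrow0$ for every $n\ge1$.*

**PROOF.** Let $v_0\in\ker A$ be a unit vector. By Definition 3.1 and (3.2), we can successively solve

$$Av_k=-\sum_{j<k}L_{k-j}v_j,\qquad\|v_k\|\le\sum_{j<k}\|L_{k-j}\|\,\|v_j\|.$$

Each $\|v_k\|$ is bounded independently of $v_0$. The polynomial $p(t):=\sum_{k<n}t^kv_k$ therefore satisfies $p(t)-v_0=O(t)$ and $L(t)p(t)=O(t^n)$ uniformly in $v_0$. Now apply Lemma 3.2. $\square$

The main step is to show that a very small defect on one interval forces a small defect on a longer one. For distinct nodes, we use the divided differences

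$$g[t_0,\dots,t_k]:=\sum_{i=0}^k\frac{g(t_i)}{\prod_{j\ne i}(t_i-t_j)}. \tag{3.4}$$

Their norms are at most $\sup\|g^{(k)}\|/k!$, as one sees from the scalar case by applying linear functionals.

**LEMMA 3.4.** *Let $n\ge1$ and $R>0$ be such that $\|L^{(k)}(t)\|\le k!R^k$ for $1\le k\le n$ and $t\in[0,\tau]$. Put $\ell:=2^{-14}/R$. Suppose that $0<\sigma\le\ell$, $[a,a+\sigma]\subset[0,\tau]$, and*

$$d(t)\le2^{-16n}(\sigma/\ell)^n\quad\text{on }[a,a+\sigma). \tag{3.5}$$

*Then $d(t)\le2^{-n}$ on $I:=[a,a+2\ell]\cap[0,\tau]$.*

**PROOF.** Put

$$\eta:=2^{1-16n}(\sigma/\ell)^n,\qquad h:=\sigma/n,\qquad s_k:=a+kh,\qquad\pi_k(t):=\prod_{0\le i<k}(t-s_i).$$

Then $d(s_k)<\eta$ for $0\le k<n$. Fix a unit vector $v\in\ker A$. We construct $v_0,\dots,v_{n-1}$ such that, with $p_k(t):=\sum_{j\le k}\pi_j(t)v_j$,

$$\|v_0-v\|\le\frac18,\qquad\ell^k\|v_k\|\le2^{1-6k},\qquad\|L(s_k)p_k(s_k)\|\le2\eta. \tag{3.6}$$

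Since $\|L(s_0)v\|\le2^{-8}$, a suitable $v_0$ is given by (3.3) with $t=s_0$ and $x=v$.

Suppose that $v_0,\dots,v_{k-1}$ have been chosen, where $1\le k\le n$. Since $|\pi_j|\le(2\ell)^j$ on $I$,

$$\|p_{k-1}(t)-v\|\le\frac18+\sum_{j\ge1}2^{1-5j}<\frac14,\qquad t\in I. \tag{3.7}$$

Let $g(t):=L(t)p_{k-1}(t)$. For $i<k$ we have $p_{k-1}(s_i)=p_i(s_i)$, so $\|g(s_i)\|\le2\eta$. For $t\in I$ different from these nodes, cancelling the factors $\pi_j$ in (3.4) gives

$$g[s_0,\dots,s_{k-1},t]=\sum_{j<k}L[s_j,\dots,s_{k-1},t]\,v_j.$$

Therefore

$$\ell^k\|g[s_0,\dots,s_{k-1},t]\|\le\sum_{j<k}2^{-14(k-j)}2^{1-6j}\le2^{-6k-6}.$$

The Lagrange interpolation formula with remainder now yields, for all $t\in I$,

$$\|g(t)\|\le2\eta\Lambda_k(t)+2^{-6k-6}\frac{|\pi_k(t)|}{\ell^k},\qquad\Lambda_k(t):=\sum_{i<k}\ \prod_{j<k,\ j\ne i}\frac{|t-s_j|}{|s_i-s_j|}. \tag{3.8}$$

If $k<n$, apply (3.3) at $t=s_k$ to $x:=p_{k-1}(s_k)$, whose norm is less than $2$ by (3.7). With the resulting $z$, put $v_k:=(z-x)/\pi_k(s_k)$. Then $p_k(s_k)=z$, which gives the last inequality in (3.6). Furthermore,

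$$\pi_k(s_k)=k!h^k,\qquad\Lambda_k(s_k)=\sum_{i<k}\binom ki\le2^k.$$

Using $\|z-x\|\le32\|g(s_k)\|$, estimate (3.8), and $(2n)^k/k!\le e^{2n}\le2^{3n}$, we obtain

$$\ell^k\|v_k\|\le64\eta\Big(\frac\ell\sigma\Big)^k\frac{(2n)^k}{k!}+2^{-6k-1}\le2^{7-13n}+2^{-6k-1}\le2^{1-6k}.$$

This completes the construction.

Finally take $k=n$ in (3.8). For $t\in I$,

$$\Lambda_n(t)\le\sum_{i<n}\frac{(2\ell/h)^{n-1}}{i!\,(n-1-i)!}=\frac{(4n\ell/\sigma)^{n-1}}{(n-1)!}\le e^{4n}\Big(\frac\ell\sigma\Big)^n\le2^{6n}\Big(\frac\ell\sigma\Big)^n.$$

Hence $\|L(t)p_{n-1}(t)\|\le2^{2-10n}+2^{-5n-6}\le2^{-n}/3$. Since $v$ was an arbitrary unit vector of $\ker A$, (3.7) and Lemma 3.2 give $d(t)\le2^{-n}$. $\square$

**THEOREM 3.5.** *Let $L$ satisfy (3.2) and have formally constant rank. Suppose that $\|L^{(k)}(t)\|\le k!R_k^k$ for all $k\ge1$ and $t\in[0,\tau]$, where $(R_k)$ is positive and nondecreasing and $\sum1/(kR_k)=\infty$. Then*

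$$\operatorname{dist}(x;\ker L(t))\le32\|L(t)x\|\quad\text{for all } x\in X,\ t\in[0,\tau]. \tag{3.9}$$

**PROOF.** Let $n_j:=16^j$ and $\ell_j:=2^{-14}/R_{n_j}$. Grouping the terms with $n_j\le k<n_{j+1}$ shows that $\sum\ell_j=\infty$. Let $t_j$ be the largest number in $[0,\tau]$ such that $d\le2^{-n_j}$ on $[0,t_j)$. We claim that

$$d\le2^{-n_j}\quad\text{on }[0,t_{j+1}+\ell_j]\cap[0,\tau]. \tag{3.10}$$

We apply Lemma 3.4 with $n=n_j$ and $R=R_{n_j}$. If $t_{j+1}\ge\ell_j$, take $a:=t_{j+1}-\ell_j$ and $\sigma:=\ell_j$. Then (3.5) holds because $n_{j+1}=16n_j$, and (3.10) follows. If $t_{j+1}<\ell_j$, take $a:=0$. Lemma 3.3 gives $d(t)=O(t^{n_j+1})$, so (3.5) holds for small $\sigma$. We get $d\le2^{-n_j}$ on $[0,2\ell_j]\cap[0,\tau]$, which again implies (3.10).

Thus $t_j\ge\min\{\tau,t_{j+1}+\ell_j\}$. By iteration, $t_j\ge\min\{\tau,\ell_j+\dots+\ell_J\}$ for every $J\ge j$. Hence $t_j=\tau$ for all $j$, and (3.10) shows that $d=0$ on $[0,\tau]$.

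Now fix $t$, $x_0:=x$, and $\varepsilon>0$. By (3.3), we can choose $x_{j+1}$ successively with

$$\|x_{j+1}-x_j\|\le32\|L(t)x_j\|,\qquad\|L(t)x_{j+1}\|\le2^{-j-1}\varepsilon.$$

The sequence converges to a point of $\ker L(t)$ within distance $32(\|L(t)x\|+\varepsilon)$ of $x$. This proves (3.9). $\square$

**4. Characterizations of local restrictive metric regularity.** We first pass from an estimate such as (3.9) to a nonlinear conclusion. The proof is a variant of the usual derivation of regularity estimates from Ekeland's principle [5]; compare [8].

**PROPOSITION 4.1.** *Let $f$ be continuously differentiable around $\bar x$. Suppose that there are $\mu,r>0$ with*

$$\operatorname{dist}(u;\ker\nabla f(x))\le\mu\|\nabla f(x)u\|\quad\text{for all } u\in X,\ x\in\bar x+r\mathbb B. \tag{4.1}$$

*Then $f$ is locally RMR around $\bar x$.*

**PROOF.** Decrease $r$ so that $\|\nabla f(x)-\nabla f(x')\|\le1/(10\mu)$ on $D:=\bar x+r\mathbb B$. Put $U:=\bar x+(r/4)\mathbb B$, and fix $y=f(x')$ with $x'\in U$. We claim that for every $x\in U$ and $\eta>0$ there is $z\in D$ with

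$$\|f(z)-y\|\le\eta,\qquad\|z-x\|\le2\mu\|f(z)-f(x)\|. \tag{4.2}$$

Consider $\varphi(z):=\|z-x\|+(r/\eta)\|f(z)-y\|$ on $D$. Ekeland's principle gives $z\in D$ such that

$$\varphi(z)\le\varphi(x')\le r/2,\qquad\varphi(z)\le\varphi(z')+\tfrac14\|z'-z\|\quad\text{for all } z'\in D.$$

The first inequality in (4.2) follows, and $z$ is an interior point of $D$. Let $u:=x-z$ and $v\in\ker\nabla f(z)$. For $z':=z+tv$ with small $t>0$,

$$\|x-z'\|\le(1-t)\|u\|+t\|u-v\|,\qquad f(z')-f(z)=o(t).$$

Letting $t\downarrow0$, we get $\|u\|\le\|u-v\|+\|v\|/4$, and so $\|u\|\le\frac53\|u-v\|$. By (4.1) and the mean value inequality,

$$\|u\|\le\tfrac53\mu\|\nabla f(z)u\|\le\tfrac53\mu\|f(x)-f(z)\|+\tfrac16\|u\|.$$

This proves (4.2).

Now let $\|x-\bar x\|\le r/8$ and $0<\delta:=\|f(x)-y\|\le r/(48\mu)$. Starting from $x_0:=x$, use (4.2) to find $x_{j+1}$ with

$$\|f(x_{j+1})-y\|\le2^{-j-1}\delta,\qquad\|x_{j+1}-x_j\|\le3\mu2^{-j}\delta.$$

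The total displacement is at most $6\mu\delta\le r/8$, so all the points stay in $U$. Their limit belongs to $f^{-1}(y)\cap U$ and lies within distance $6\mu\delta$ of $x$. $\square$

**THEOREM 4.2.** *Let $f:X\to Y$ be of class $C^M$ around $\bar x$. Assume either that $M$ satisfies (R), or that $M$ satisfies (Q) and $\nabla f(\bar x)$ has finite rank. Then the following are equivalent:*

(a) *$f$ is locally RMR around $\bar x$;*

(b) *$f$ satisfies the tangent condition at $\bar x$;*

(c) *$\nabla f(\bar x)(X)$ is closed, and $t\mapsto\nabla f(\bar x+th)$ has formally constant rank for every unit vector $h\in X$;*

(d) *estimate (4.1) holds for some $\mu,r>0$.*

**PROOF.** Propositions 2.2 and 4.1 give (a)$\Rightarrow$(b) and (d)$\Rightarrow$(a). Write $A:=\nabla f(\bar x)$ and $L(t):=\nabla f(\bar x+th)$.

Assume (b). Then $A(X)$ is closed because the tangent cone is closed. Let $v_0,\dots,v_{k-1}$ satisfy (3.1), and put $p(t):=\sum_{j<k}t^jv_j$. Then

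$$L(t)p(t)=t^kw+O(t^{k+1}),\qquad w:=\sum_{j<k}L_{k-j}v_j.$$

Take small $t_i\downarrow0$, and let $x_i:=\bar x+t_ih$ and $u_i:=t_i^{-k}p(t_i)$. We have $\nabla f(x_i)u_i\to w$. If $s_i\downarrow0$ sufficiently fast, then $x_i+s_iu_i\in U$ and

$$\frac{f(x_i+s_iu_i)-f(x_i)}{s_i}\longrightarrow w.$$

Hence $w\in T(f(\bar x);f(U))=A(X)$, which proves (c).

It remains to prove (c)$\Rightarrow$(d). By (2.2), there is $\tau>0$ independent of $h$ such that

$$\|L^{(k)}(t)\|\le C^{k+1}M_1\widetilde M_k,\qquad k\ge0,\ |t|\le\tau. \tag{4.3}$$

Suppose first that (R) holds. By the open mapping theorem, we can choose $\kappa>0$ and decrease $\tau$, both independently of $h$, so that $\kappa L$ satisfies (3.2). Let $\widetilde\rho_k$ correspond to $\widetilde M$. By (4.3) and Lemma 2.4, Theorem 3.5 applies to $\kappa L$ with $R_k:=C'\widetilde\rho_k$ for a suitable constant $C'$. This gives (4.1) with $\mu=32\kappa$ and $r=\tau$.

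Suppose next that (Q) holds and $A$ has finite rank. Write $X=E\oplus\ker A$, and let $P$ be a bounded projection of $Y$ onto $A(X)$. After decreasing $\tau$, the operators $G(t):=PL(t)|_E:E\to A(X)$ have inverses bounded uniformly in $t$ and $h$. Put

$$J(t):=G(t)^{-1}P,\qquad S(t):=L(t)-L(t)J(t)L(t).$$

Then $S(t)$ vanishes on $E$. We show by induction that the Taylor series of $S$ at $0$ is zero. Suppose that $S(t)=t^kS_k+O(t^{k+1})$ for some $k\ge0$. For $v\in\ker A$, condition (c) provides a polynomial $p$ with $p(0)=v$ and $L(t)p(t)=O(t^{k+1})$. Then $S(t)p(t)=O(t^{k+1})$, so $S_kv=0$. As $S_k$ also vanishes on $E$, we get $S_k=0$.

Fix $u\in X$, $y^*\in Y^*$, and bases of $E$ and $A(X)$. By Cramer's rule, the function $\det G(t)\,\langle y^*,S(t)u\rangle$ is a polynomial in finitely many functions of the form $\langle z^*,L(t)x\rangle$. By (4.3), the Leibniz formula, and the inequality $\widetilde M_j\widetilde M_{k-j}\le\widetilde M_k$, it satisfies the Denjoy-Carleman bounds for $\widetilde M$. Since its Taylor series at $0$ is zero, it vanishes on $[-\tau,\tau]$. Thus $S=0$, which means that $u-J(t)L(t)u\in\ker L(t)$ for every $u$. The uniform bound on $J(t)$ gives (4.1). $\square$

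Condition (c) involves only the Taylor series of $f$ at $\bar x$. Under the smoothness assumptions of Theorem 4.2, this series therefore determines whether $f$ is locally RMR. It also gives a pointwise hypothesis for the calculus of [10]. Below, $\widehat N$ denotes the Fréchet normal cone.

**COROLLARY 4.3.** *Under the assumptions of Theorem 4.2, suppose that (b) or (c) holds. Then there is a neighborhood $U$ of $\bar x$ such that, for every $\Omega\subset Y$ containing $f(\bar x)$,*

$$\widehat N(\bar x;f^{-1}(\Omega))=\nabla f(\bar x)^*\widehat N(f(\bar x);\Omega\cap f(U)). \tag{4.4}$$

**PROOF.** By [10, Corollary 3.3], formula (4.4) holds with $U=X$ for mappings strictly differentiable at $\bar x$ and RMR around $\bar x$. Apply this to the modification of $f$ used in Proposition 2.2. $\square$

**5. Counterexamples and the exact threshold.** We now show that neither smoothness assumption in Theorem 4.2 can be weakened within the scale $C^M$. If (Q) fails, even the validity of (1.2) at every point is insufficient.

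**THEOREM 5.1.** *Suppose that $M$ does not satisfy (Q). Let $A\in\mathcal B(X,Y)$ be noninjective, with closed range of infinite codimension. Then there is $f:X\to Y$ of class $C^M$ with $\nabla f(0)=A$ and*

$$T(f(x);f(X))=\nabla f(x)(X)\quad\text{for all } x\in X \tag{5.1}$$

*that is not locally RMR around $0$. Moreover, (4.4) fails at $\bar x=0$ for $\Omega=A(X)$ and every $U$.*

**PROOF.** Take a nonzero, compactly supported function $\psi\ge0$ with $|\psi^{(k)}|\le C^{k+1}M_k$, translated so that $\min\operatorname{supp}\psi=0$. Enumerate the positive rationals as $(a_n)$, and put

$$\theta_n(t):=\int_0^t\big(\psi(s-a_n)+\psi(-s-a_n)\big)\,ds.$$

These functions are nondecreasing and uniformly bounded, and they satisfy (2.2) with a common constant. Each $\theta_n$ vanishes near $0$. For every $t\ne0$, there is $n$ with $\theta_n'(t)>0$.

Denote the class of $y$ in $Y/A(X)$ by $[y]$. By Mazur's theorem, every infinite-dimensional Banach space contains a basic sequence. Choose a bounded sequence $(y_n)$ in $Y$ such that $([y_n])$ is basic. Choose also $v\in\ker A$ and $x^*\in X^*$ with $\langle x^*,v\rangle=1$, and define

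$$c(t):=\sum_{n\ge1}2^{-n}\theta_n(t)y_n,\qquad f(x):=Ax+c(\langle x^*,x\rangle).$$

Then $f$ is of class $C^M$, the Taylor series of $c$ at $0$ is zero, and $\nabla f(0)=A$. With $t=\langle x^*,x\rangle$,

$$f(X)=A(X)+c(\mathbb R),\qquad\nabla f(x)(X)=A(X)+\mathbb Rc'(t).$$

The coordinates of $[c(t)]$ are the nondecreasing functions $2^{-n}\theta_n(t)$, and they separate the points of $\mathbb R$. Hence $[c]$ is injective, and $[c(t_i)]\to[c(t)]$ implies $t_i\to t$. Every $w\in T(f(x);f(X))$ therefore satisfies

$$[w]=\lim_i\frac{[c(t_i')]-[c(t_i)]}{s_i}\quad\text{for some } t_i,t_i'\to t,\ s_i\downarrow0.$$

If $t\ne0$, the numerator equals $(t_i'-t_i)([c'(t)]+o(1))$ with $[c'(t)]\ne0$, so $[w]\in\mathbb R[c'(t)]$. If $t=0$, then $[w]$ lies in the closed span of $([y_n])$. All its coordinates are zero because each $\theta_n$ vanishes near $0$, so $[w]=0$. This proves (5.1).

Every preimage $x$ of $f(tv)=c(t)$ satisfies $\langle x^*,x\rangle=t$. Thus $\operatorname{dist}(0;f^{-1}(c(t)))\ge|t|/\|x^*\|$, whereas $c(t)=o(t)$. So $f$ is not locally RMR around $0$.

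Finally, $f^{-1}(A(X))=\ker x^*$ has the Fréchet normal $x^*$ at $0$. This functional is not in $A^*(Y^*)$, because it does not vanish on $v$. $\square$

In a quasianalytic class there are no bump functions, so a different mechanism is needed. We write a bump function as a sum of exponentials and factor each exponential into many slowly oscillating ones. The factors obey the bounds of the class. Their products arise only on inverting an operator, and so they shape the image of the mapping without appearing in its formula.

**THEOREM 5.2.** *Suppose that $M$ does not satisfy (R). Let $X$ and $Y$ be Hilbert spaces, and let $A\in\mathcal B(X,Y)$ be noninjective, with closed range of infinite dimension and infinite codimension. Then there is $f:X\to Y$ of class $C^M$ with*

$$f(0)=0,\qquad\nabla f(0)=A,\qquad T(0;f(X))=A(X),$$

*and with the following property. For every neighborhood $U$ of $0$, there are $y_i\in f(U)$ such that*

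$$y_i\to0,\qquad\inf_i\operatorname{dist}(0;f^{-1}(y_i))>0. \tag{5.2}$$

*In particular, $f$ is not locally RMR around $0$.*

**PROOF.** *Step 1: a periodic bump function.* We follow the method of [7]. By Lemma 2.4 and the monotonicity of $(w_m)$, we have $\sum_jw_{2^j}<\infty$. Put

$$N_j:=\lceil2^{j+3}w_{2^j}\rceil+2j+2,$$

and choose $j_0$ with $\sum_{j\ge j_0}N_je2^{-j}\le1$. For every $j\ge j_0$, take $N_j$ copies of the uniform distribution on $[-e2^{-j},e2^{-j}]$. The convolution of all these distributions is a symmetric probability measure $\nu$ supported in $[-1,1]$. Its Fourier coefficients are

$$c_m:=\int e^{imt}\,d\nu(t)=\prod_{j\ge j_0}\Big(\frac{\sin(e2^{-j}m)}{e2^{-j}m}\Big)^{N_j},\qquad m\ge1.$$

If $2^j\le m<2^{j+1}$ and $j\ge j_0$, then

$$|c_m|\le e^{-N_j}\le m^{-2}e^{-4mw_m}. \tag{5.3}$$

Hence $\theta(t):=\frac12+\sum_{m\ge1}c_m\cos mt$ is continuous, and $\theta/\pi$ is the density of $\nu$ on $[-\pi,\pi]$. Let $a\in[-1,1]$ be the left endpoint of the support of $\nu$. Define $\sigma:\mathbb R\to\ell^2$ by

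$$\sigma_n(t):=2^{-n}\theta(t+a-1/n),\qquad n\ge1.$$

The function $\theta$ vanishes on $[-\pi,a]$ and is nonzero at points arbitrarily close to $a$ on the right. Therefore

$$\sigma_n(t)=0\ \text{ for } |t|\le1/n,\qquad\sigma(t_i)\ne0\ \text{ for some sequence } t_i\downarrow0. \tag{5.4}$$

*Step 2: realization of $\sigma$.* For $m\ge1$, choose $\xi_m\in[1,m]$ with $(1+\omega(\xi_m))/\xi_m\le2w_m$. Put

$$r_m:=\lceil m/\xi_m\rceil,\qquad\alpha_m:=e^{-1-\omega(\xi_m)}.$$

Since $m/r_m\le\xi_m$ and $r_m\le2m/\xi_m$, definition (2.3) gives

$$\alpha_m(m/r_m)^k\le M_k/e\quad(k\ge0),\qquad\alpha_m^{r_m}\ge e^{-4mw_m}. \tag{5.5}$$

Set $r_0:=0$. Let $H$ be the Hilbert sum of the spaces $\mathbb C^{r_m+1}$, $m\ge0$, regarded as a real space. Write its elements as $x=(x_{m,j})$ with $0\le j\le r_m$. Define weighted shifts $K(t)$ on $H$ by

$$(K(t)x)_{m,0}:=0,\qquad(K(t)x)_{m,j}:=\alpha_me^{imt/r_m}x_{m,j-1}\quad(1\le j\le r_m).$$

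By (5.5) and Taylor's formula, $K$ is $C^\infty$ in the operator norm and

$$\|K^{(k)}(t)\|\le M_k/e,\qquad k\ge0,\ t\in\mathbb R. \tag{5.6}$$

In particular, $I-K(t)$ is invertible. Let $b\in H$ have coordinates $b_{m,0}:=1/(m+1)$, all the others being zero. For $m\ge1$,

$$\big((I-K(t))^{-1}b\big)_{m,r_m}=\frac{\alpha_m^{r_m}e^{imt}}{m+1},$$

and the corresponding coordinate for $m=0$ equals $1$.

Put $\gamma_0:=1/2$ and $\gamma_m:=(m+1)c_m\alpha_m^{-r_m}$ for $m\ge1$. By (5.3) and (5.5), $\gamma_m=O(1/m)$. Hence

$$(Bx)_n:=2^{-n}\operatorname{Re}\sum_{m\ge0}\gamma_me^{im(a-1/n)}x_{m,r_m}$$

defines a bounded operator $B:H\to\ell^2$. The smooth operator function $G(t):=B(I-K(t))^{-1}$ then satisfies

$$G(t)b=\sigma(t). \tag{5.7}$$

*Step 3: the model mapping.* Let $X_0:=\mathbb R\times\mathbb R\times H$ and $Y_0:=\mathbb R\times H\times\ell^2$. Define $F:X_0\to Y_0$ by

$$F(t,s,x):=\big(t,\ x-K(t)x-sb,\ Bx\big).$$

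The only nonlinear term is $K(t)x$. By (5.6), its $k$th derivative has norm at most $(\|x\|+k)M_k$, so $F$ is of class $C^M$. By (5.7),

$$F(t,s,x)=\big(t,\ u,\ G(t)u+s\sigma(t)\big),\qquad u:=x-K(t)x-sb. \tag{5.8}$$

Since $\sigma(0)=0$, it follows that

$$\nabla F(0)(X_0)=\{(t,u,z)\in Y_0\mid z=G(0)u\}.$$

This range is closed, of infinite dimension and infinite codimension. The kernel of $\nabla F(0)$ is the line spanned by $(0,1,(I-K(0))^{-1}b)$.

Consider the $C^1$ functions $\Phi_n(t,u,z):=(z-G(t)u)_n$ on $Y_0$. By (5.4) and (5.8), $\Phi_n$ vanishes at all points of $F(X_0)$ with $|t|\le1/n$. Strict differentiability of $\Phi_n$ at $0$ shows that $T(0;F(X_0))\subset\ker\nabla\Phi_n(0)$ for each $n$. The intersection of these kernels is $\nabla F(0)(X_0)$. Thus

$$T(0;F(X_0))=\nabla F(0)(X_0).$$

Given a neighborhood $U$ of $0$, fix $s>0$ so small that $(t,s,s(I-K(t))^{-1}b)\in U$ for all small $t$. With $t_i$ from (5.4), the points $y_i:=(t_i,0,s\sigma(t_i))$ belong to $F(U)$ for large $i$ and tend to $0$. Since $\sigma(t_i)\ne0$, formula (5.8) shows that every preimage of $y_i$ has second coordinate $s$. This proves (5.2) for $F$.

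*Step 4: the prescribed derivative.* Choose a line $E\subset\ker A$ and closed, separable, infinite-dimensional subspaces $H_1\subset(\ker A)^\perp$ and $H_2\subset A(X)^\perp$. Put

$$X':=(E\oplus H_1)^\perp,\qquad Y':=A(X')\oplus\big(A(X)^\perp\cap H_2^\perp\big).$$

Then $A$ is the topological direct sum of its restrictions

$$E\oplus H_1\to A(H_1)\oplus H_2\qquad\text{and}\qquad A':X'\to Y',$$

both of which have closed range. The first has a one-dimensional kernel, and its range and cokernel are separable and infinite dimensional. It therefore coincides with $\nabla F(0)$ up to isomorphisms of the domain and the target. Under these identifications, $f:=F\oplus A'$ has derivative $A$ at $0$ and image $F(X_0)\times A'(X')$. It inherits the required properties from $F$. $\square$

To summarize, let $A\in\mathcal B(X,Y)$ have closed range. We say that the tangent criterion is *valid for $(A,M)$* if every $f:X\to Y$ that is of class $C^M$ around $0$, has $\nabla f(0)=A$, and satisfies the tangent condition at $0$ is locally RMR around $0$.

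**THEOREM 5.3.** *Let $M$ be a weight, and let $A\in\mathcal B(X,Y)$ have closed range. The tangent criterion is valid for $(A,M)$ in each of the following cases:*

(a) *$A$ is injective, or $A(X)$ has finite codimension;*

(b) *$A$ has finite rank and $M$ satisfies (Q);*

(c) *$M$ satisfies (R).*

*If $X$ and $Y$ are Hilbert spaces, it is valid in no other case. The same converse holds in arbitrary Banach spaces if $A$ has finite rank or if $(M_k/k!)^{1/k}$ is nondecreasing.*

**PROOF.** Sufficiency follows from Proposition 2.2 and Theorem 4.2. Suppose that (a), (b), and (c) all fail. If (Q) fails, Theorem 5.1 gives a counterexample. If (Q) holds, then $A$ has infinite rank. Also $(M_k/k!)^{1/k}$ is not nondecreasing, since otherwise (Q) would imply (R). Only the Hilbert space assertion remains, and Theorem 5.2 proves it. $\square$

**COROLLARY 5.4.** *For a weight $M$, the following are equivalent:*

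(a) *the tangent condition characterizes local RMR for all mappings of class $C^M$ between Banach spaces;*

(b) *it does so for all mappings of class $C^M$ between separable Hilbert spaces;*

(c) *$M$ satisfies (R).*

*In particular, these statements fail for the quasianalytic weight of Example 2.5.*

**PROOF.** Theorem 4.2 gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is immediate. The mapping $F$ in the proof of Theorem 5.2 gives (b)$\Rightarrow$(c). $\square$

**REMARK 5.5.** For $q_k=k(\log(k+e))^\beta$ with $\beta\ge0$, the number $\rho_n$ is comparable to $(\log(n+e))^\beta$. The statements of Corollary 5.4 thus hold exactly when $\beta\le1$. They fail for the Gevrey weights $M_k=(k!)^s$, $s>1$.

Theorem 5.3 leaves one situation undecided. It concerns an individual noninjective operator of infinite rank and infinite codimension outside the Hilbert space setting, when $M$ satisfies (Q) but not (R).
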